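# A NECESSARY AND SUFFICIENT CONDITION FOR THE KIEFER–WOLFOWITZ THEOREM ON THE WHOLE LINE FOR DISTRIBUTIONS WITH INCREASING FAILURE RATE

Claude

*Autonomous unpublished manuscript*

Let $F$ have increasing failure rate (IFR) and hazard function $H$, and let $F_n$ be the empirical distribution function. Let $G_n^*$ be the distribution whose hazard function is the greatest convex minorant of the empirical hazard function. Wang (1986) showed that $G_n^*$ and $F_n$ are $n^{1/2}$ equivalent away from the right endpoint when $H$ is uniformly convex, and asked when the equivalence holds on the whole line. We give the exact answer. For continuous $F$, $n^{1/2}\sup_x|G_n^*(x)-F_n(x)|\to0$ in probability if and only if $H$ is strictly convex and an explicit deterministic series tends to zero. If $F$ has a jump, strict convexity alone is necessary and sufficient. Under a curvature condition satisfied by the normal, Gompertz and Weibull (shape greater than 1) laws, the distance is $O_P((n^{-1}\log n)^{2/3})$. We also prove that along any sequence of continuous IFR distributions, the maximum likelihood estimator is $n^{1/2}$ equivalent to $F_n$ on the whole line whenever any IFR estimator is. It is asymptotically minimax over classes defined by a single lower bound on the growth of the failure rate.

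*Key words and phrases.* Increasing failure rate, greatest convex minorant, Kiefer–Wolfowitz theorem, series test, asymptotically minimax estimator.

## 1. Introduction

The empirical distribution function $F_n$ remains asymptotically minimax under many shape restrictions, including the IFR restriction (Millar (1979)), but it does not obey them. One therefore looks for an estimator of the required shape within $o_P(n^{-1/2})$ of $F_n$. Kiefer and Wolfowitz (1976) showed that the least concave majorant of $F_n$ is such an estimator for smooth, strictly curved concave distributions.

For the IFR family, Wang (1986) used the greatest convex minorant (GCM) $C_n^*$ of $H_n=-\log(1-F_n)$, and put $G_n^*=1-\exp(-C_n^*)$. The main result of that paper, its Theorem 3, assumes that the failure rate $h$ satisfies $h(y)-h(x)\ge c(y-x)$ for $x<y$ in the support, with $c>0$. It concludes that $n^{1/2}\sup_{x\le\lambda}|C_n^*(x)-H_n(x)|\to0$ in probability for each $\lambda$ below the right endpoint. Section 7 of the same paper leaves open the problem of finding the conditions under which

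$$
n^{1/2}\Delta_n\to0\ \text{ in probability},\qquad \Delta_n=\sup_{-\infty<x<\infty}|G_n^*(x)-F_n(x)|. \tag{1.1}
$$

Later work has gone in two directions. On a compact interval, Durot and Lopuhaä (2014) obtained the rate $(n^{-1}\log n)^{2/3}$ in a general setting. It covers the Nelson–Aalen estimator when the failure rate is positive and continuously differentiable with derivative bounded away from zero. For concave distribution functions, Beare and Fang (2017) showed that the majorant operator has the identity as its derivative exactly under strict concavity, and Fang (2019) obtained rates for unbounded support. These results do not decide (1.1). The error $H_n-H$ is of order one near the largest observations, and a long chord of the GCM can carry that error back into the body of the distribution. We know of no earlier solution of the problem.

Our main result, Theorem 2, states that a continuous IFR distribution satisfies (1.1) if and only if $H$ is strictly convex and the series condition (T) of Section 4 holds. The condition is expressed through the height $D(u,v)$ of $H$, at the point where $H=v$, above its tangent at the point where $H=u$. For continuous $F$ with strictly convex $H$, it follows that, as $u\to\infty$,

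- $D(u,2u+2\log u)\to\infty$ is necessary for (1.1);
- $D(u,2u+\theta\log u)\to\infty$ for some $0\le\theta<2$ is sufficient.

The first of these conditions is not sufficient. Neither is uniform convexity, even with bounded support.

The tail condition is a feature of $G_n^*$ and not of the IFR family. Consider the maximum likelihood estimator (MLE) of Grenander (1956) and Marshall and Proschan (1965), whose pointwise theory is due to Prakasa Rao (1970). For continuous $F$, we show that it satisfies the analogue of (1.1) under strict convexity alone. We also determine the sequences of continuous IFR distributions along which it does so, and show that no IFR estimator does so along any other.

Section 2 fixes the notation. Section 3 treats intervals bounded away from the right endpoint, and distributions with a jump. Section 4 contains the main theorem, and Section 5 gives explicit conditions, examples and a rate. The MLE and asymptotic minimaxity are the subject of Section 6, and Section 7 is a summary. The longer proofs are in Appendixes 1 to 4.

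## 2. The estimator and some notation

**DEFINITION 1.** A distribution function $F$ is *IFR* if its hazard function $H=-\log(1-F)$ is a convex map of $\mathbb R$ into $[0,\infty]$. Let $\alpha_0$ and $\alpha_1$ be the endpoints of its support. We call $F$ *strictly IFR* if $H$ is strictly convex on $(\alpha_0,\alpha_1)$.

The true distribution $F$ is always IFR with $-\infty\le\alpha_0<\alpha_1\le\infty$. Its only possible jump is at $\alpha_1$. Put $u_1=H(\alpha_1-)$, so that $F$ is continuous exactly when $u_1=\infty$. Derivatives are right derivatives, and $h=H'$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and $\|\cdot\|_\lambda$ for that on $(-\infty,\lambda]$.

Values of $H$ will be called *levels*. Let $Q:(0,u_1)\to(\alpha_0,\alpha_1)$ be the inverse of $H$, with $Q(u)=\alpha_1$ for $u\ge u_1$. Then $Q$ is concave and $Q'=1/h(Q)$ on $(0,u_1)$. For $0<u<u_1$ and $v>0$ define

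$$
D(u,v)=v-u-\frac{Q(v)-Q(u)}{Q'(u)}=\int_u^v\Big(1-\frac{Q'(s)}{Q'(u)}\Big)\,ds. \tag{2.1}
$$

This function is nonnegative and convex in $v$. On $\{u\le v\}$ it is nonincreasing in $u$ and nondecreasing in $v$. If $F$ is strictly IFR, then $D(u,v)>0$ for $v\ne u$, and $D(u,v)\to\infty$ as $v\to\infty$.

We represent the sample as $X_i=Q(E_i)$, where the $E_i$ are independent standard exponential variables. Put

$$
U_n(u)=n^{-1}\#\{i\le n:E_i\ge u\},\qquad K_n=-\log U_n,\qquad \xi_n(u)=K_n(u)-u.
$$

The GCM $C_n^*$ of $H_n$ over $\mathbb R$ is zero up to $X_{(1)}$ and infinite from $X_{(n)}$ on. In between it is piecewise linear, with vertices among the points $(X_{(i)},H_n(X_{(i)}-))$. Let $e_n=\min(E_{(n)},u_1)$. For $0<u\le e_n$ put $c_n(u)=C_n^*(Q(u)-)$. Since $H_n(Q(u)-)=K_n(u)$, we have $c_n\le K_n$ and

$$
\Delta_n=\sup_{0<u\le e_n}\{e^{-c_n(u)}-U_n(u)\}. \tag{2.2}
$$

**DEFINITION 2.** A level $u\in(0,e_n]$ is a *contact level* if $c_n(u)=K_n(u)$.

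The level $e_n$ is a contact level, as is every level up to $\min(E_{(1)},u_1)$. Between consecutive contact levels, $c_n$ is an affine function of $Q$ with nonnegative slope.

By Donsker's theorem, $n^{1/2}(U_n(u)-e^{-u})$ converges weakly to $B(e^{-u})$ on $[0,\infty)$, where $B$ is a Brownian bridge. Hence $n^{1/2}\xi_n(u)$ converges weakly to $W(e^u-1)$ on bounded intervals, where $W$ is a Brownian motion. We also use two classical bounds (Daniels (1945), Wellner (1978)). For $t>0$,

$$
P\Big\{\inf_u\xi_n(u)\le-t\Big\}\le e^{-t},\qquad
P\Big\{\inf_{u\le v}\xi_n(u)\le-t\Big\}\le\exp(-ne^{-v}t^2/2). \tag{2.3}
$$

Both come from the mean-one martingale $e^uU_n(u+)$. The first is Doob's inequality. Doob's inequality for exponentials of this martingale bounds the second probability by $\exp\{-ne^{-v}(te^t-e^t+1)\}$, and $te^t-e^t+1\ge t^2/2$.

## 3. Equivalence away from the right endpoint

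The theorem of this section is preparatory. Its sufficiency part can also be reached by combining the derivative of Beare and Fang (2017) with Proposition 4 of Wang (1986). We give a direct proof because the lemmas are needed later.

**LEMMA 1.** (a) *Let $0<w<e_n$ and $\delta>0$. Suppose that $D(w,v)+\xi_n(v)>\xi_n(w)$ for all $v\in(0,e_n]$ with $|v-w|\ge\delta$. Then there is a contact level within $\delta$ of $w$.*

(b) *If $a\le u\le b$ and $a,b$ are contact levels, then $K_n(u)-c_n(u)\le\sup_{s,t\in[a,b]}|\xi_n(s)-\xi_n(t)|$.*

PROOF. (a) Up to a constant, $D(w,v)+\xi_n(v)$ equals $K_n(v)-Q(v)/Q'(w)$. This function attains its minimum over $(0,e_n]$ at one of the levels $\min(E_{(i)},u_1)$, say $b$. By hypothesis $|b-w|<\delta$. The line of slope $1/Q'(w)$ through $(Q(b),K_n(b))$ lies below $H_n$, so $b$ is a contact level.

(b) We may take $a$ and $b$ consecutive. Then $c_n(v)-v$ is concave on $[a,b]$, so $c_n(u)-u\ge\min\{\xi_n(a),\xi_n(b)\}$. □

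**PROPOSITION 1.** *Let $F$ be strictly IFR. For $0<w<u_1$ and $\delta>0$, there is a contact level within $\delta$ of $w$ with probability tending to one. For every finite $A\le u_1$,*

$$
n^{1/2}\sup_{0<u\le A}\{K_n(u)-c_n(u)\}\to0\quad\text{in probability}.
$$

PROOF. The function $D(w,\cdot)$ is bounded away from zero outside $(w-\delta,w+\delta)$ and tends to infinity. The process $\xi_n$ tends to zero uniformly on bounded intervals, and its infimum is bounded in probability by (2.3). Lemma 1(a) therefore gives the first assertion.

Apply this assertion to a finite grid of levels $w$. If $A=u_1$, use also that $u_1$ is a contact level with probability tending to one. It follows that, for each $\delta>0$ and with probability tending to one, every $u\le A$ lies between two contact levels at most $\delta$ apart. Lemma 1(b) and the asymptotic equicontinuity of $n^{1/2}\xi_n$ complete the proof. □

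The next lemma lets the true distribution depend on $n$.

**LEMMA 2.** *Let the $n$th sample come from an IFR distribution $F^{(n)}$ with inverse hazard function $Q_n$. Fix $0<a<b$ with $b<u_1(F^{(n)})$ for all $n$, and let $v=(a+b)/2$. Suppose that $Q_n'(a)/Q_n'(b)=1+O(n^{-1/2})$ along a subsequence. Then no IFR-valued estimator differs from $F_n$ by $o_P(n^{-1/2})$ at all three points $Q_n(a),Q_n(v),Q_n(b)$.*

PROOF. Along the subsequence, $Q_n(v)=\theta_nQ_n(a)+(1-\theta_n)Q_n(b)$ with $\theta_n=\frac12+O(n^{-1/2})$. The hazard function of such an estimator would be convex, and would equal $K_n+o_P(n^{-1/2})$ at the three levels. Hence, for some constant $M$,

$$
n^{1/2}\{\xi_n(v)-\tfrac12\xi_n(a)-\tfrac12\xi_n(b)\}\le M+o_P(1).
$$

This is impossible, because the left side has a nondegenerate normal limit. □

**THEOREM 1.** *Let $F$ be IFR. Then $n^{1/2}\|C_n^*-H_n\|_\lambda\to0$ in probability for every $\lambda<\alpha_1$ if and only if $F$ is strictly IFR. If $F$ has a jump at $\alpha_1$, these statements are also equivalent to* (1.1).

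PROOF. Sufficiency follows from Proposition 1, with $A=u_1$ and (2.2) in the case of a jump. If $F$ is not strictly IFR, then $Q'$ is constant on some interval $[a,b]\subset(0,u_1)$, and Lemma 2 applies to $G_n^*$. □

## 4. Equivalence on the whole line

In this section and the next, $F$ is continuous. For integers $j\ge2$ define

$$
\tau_n(j)=\inf_{0<u\le j-1}\big\{D(u,j)+n^{-1/2}(j-u)e^u\big\}.
$$

Roughly, $\tau_n(j)$ is the depth of a dip of $H_n$ at level $j$ that moves $G_n^*$ by $n^{-1/2}$ at some lower level. The variance of $H_n$ at level $j$ is about $e^j/n$. Our condition compares the two:

$$
\Sigma_n(\varepsilon):=\sum_{j=2}^{\lfloor\log n\rfloor}\exp\{-\varepsilon ne^{-j}\tau_n(j)^2\}\to0\quad\text{for every }\varepsilon>0. \tag{T}
$$

Consideration of the last term shows that (T) implies

$$
\tau_n(\lfloor\log n\rfloor)\to\infty. \tag{4.1}
$$

For strictly IFR $F$, each term with fixed $j$ tends to zero, because $\tau_n(j)\ge D(j-1,j)>0$. The proof that (T) is the right condition has three steps.

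STEP 1. An error of the GCM forces a dip at the right end of the chord on which it occurs. Put $\phi(u)=u-c_n(u)$.

**LEMMA 3.** *Let $\eta>0$, and let $a<b$ be consecutive contact levels with $\phi(a)<\eta e^a$. Suppose that $\phi(u)>\eta e^u$ at some $u\in(a,b)$ with $\eta e^u\le\frac12$. Then for some $w\in(a,u)$,*

$$
-\xi_n(b)\ge\eta e^w(1+b-w)+\tfrac12D(w,b).
$$

PROOF. On $[a,b]$ we have $\phi(v)=v-\sigma Q(v)+\text{const}$ with $\sigma\ge0$, so $\phi$ is convex there. Let $w$ be the first point of $(a,u)$ with $\phi(w)=\eta e^w$, and put $\beta=\eta e^w\le\frac12$. At this first crossing the left derivative of $\phi$ is at least $\beta$. So is the right derivative, and hence $\sigma Q'(w)\le1-\beta$. By (2.1),

$$
\begin{aligned}
-\xi_n(b)=\phi(b)&=\beta+(b-w)-\sigma Q'(w)\{b-w-D(w,b)\}\\
&\ge\beta(1+b-w)+(1-\beta)D(w,b).\qquad\square
\end{aligned}
$$

STEP 2. Under (T), no such dip occurs.

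**PROPOSITION 2.** *If $F$ is continuous and strictly IFR and satisfies* (T), *then* (1.1) *holds.*

PROOF. See Appendix 1.

STEP 3. When (T) fails, a harmful dip occurs with probability bounded below along a sequence of sample sizes.

**PROPOSITION 3.** *If $F$ is continuous and strictly IFR and* (1.1) *holds, then $F$ satisfies* (T).

PROOF. See Appendix 2.

**THEOREM 2.** *Let $F$ be a continuous IFR distribution. Then $n^{1/2}\|G_n^*-F_n\|\to0$ in probability if and only if $F$ is strictly IFR and satisfies* (T).

PROOF. By Lemma 2, (1.1) implies that $F$ is strictly IFR. The rest is Propositions 2 and 3. □

REMARK. Theorems 1 and 2 together decide (1.1) for every nondegenerate IFR distribution, with no smoothness assumption.

## 5. Explicit conditions and a rate

**COROLLARY 1.** *Let $F$ be continuous and strictly IFR.*

(a) *If* (1.1) *holds, then $D(u,2u+2\log u)\to\infty$ as $u\to\infty$.*

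(b) *If $D(u,2u+\theta\log u)\to\infty$ for some $0\le\theta<2$, then* (1.1) *holds.*

(c) *Suppose that $h$ is continuously differentiable near $\alpha_1$. Then* (1.1) *holds if $H^2h'/h^2\to\infty$ at $\alpha_1$, and fails if $H^2h'/h^2$ is bounded near $\alpha_1$.*

PROOF. (a) For large $u$ put $j=\lfloor2u+2\log u\rfloor$ and $n=\lceil e^j\rceil$. Then $j=\lfloor\log n\rfloor$ and

$$
\tau_n(j)\le D(u,j)+(j-u)e^{u-j/2}\le D(u,2u+2\log u)+2e^{1/2}.
$$

Now use (4.1).

(b) For large $j$, let $v_j\le j/2$ solve $2v+\theta\log v=j$. Put $d_j=D(v_j,j)$, so that $d_j\to\infty$. For $u\le v_j$ we have $D(u,j)\ge d_j$. Since $(j-u)e^u$ increases on $u\le j-1$, it is at least $\frac12j^{1-\theta/2}e^{j/2}$ for $v_j\le u\le j-1$. Thus

$$
ne^{-j}\tau_n(j)^2\ge\min\{ne^{-j}d_j^2,\ j^{2-\theta}/4\}.
$$

The terms of $\Sigma_n(\varepsilon)$ with $j\ge j_0$ therefore total at most

$$
\sum_{k\ge0}\exp\Big(-\varepsilon e^k\inf_{j\ge j_0}d_j^2\Big)+\sum_{j\ge j_0}\exp(-\varepsilon j^{2-\theta}/4).
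$$

This bound is free of $n$ and tends to zero as $j_0\to\infty$. The remaining terms tend to zero as $n\to\infty$, so (T) holds.

(c) We have $-(\log Q')'=(h'/h^2)(Q)$. In the first case, for every $M$ this function is at least $M/u^2$ on $[u,2u]$ once $u$ is large. Then $D(u,2u)\ge\int_0^u(1-e^{-Mt/u^2})\,dt\to M/2$, so (b) applies. In the second case it is at most $M/u^2$ on $[u,\infty)$, for some $M$ and all large $u$. Then $D(u,3u)\le2M$, so (a) applies. □

**THEOREM 3.** *Let $F$ be continuous and IFR. Suppose that*

$$
\log\{Q'(u)/Q'(v)\}\ge(v-u)\kappa(v)\qquad(0<u<v), \tag{5.1}
$$

*where $\kappa$ is positive and nonincreasing on $[0,\infty)$ and $u^2\kappa(u)\to\infty$. Then $\|G_n^*-F_n\|=O_P((n^{-1}\log n)^{2/3})$.*

PROOF. See Appendix 3.

For smooth $h$, (5.1) follows from $h'/h^2\ge\kappa(H)$. One may take $\kappa(u)=c/(1+u)$ for the normal, uniform and Gompertz laws, and for the Weibull laws with shape greater than 1. By contrast, $H^2h'/h^2$ tends to $0$ for the logistic law, and to $a-1$ for the gamma law with shape $a>1$. These last laws are strictly IFR but violate (1.1).

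EXAMPLE 1 (*uniform convexity is not sufficient*). Let $h(x)=1+x$ on $[0,x_1)$ and $h(x)=9^k+x-x_k$ on $[x_k,x_{k+1})$, where $x_k$ is determined by $H(x_k)=3^k$. Then $x_{k+1}-x_k\le2\cdot3^{-k}$. The support is therefore bounded, $h$ jumps upward at each $x_k$, and $h(y)-h(x)\ge y-x$ for $x<y$. However, $D(3^k,3^{k+1})=(x_{k+1}-x_k)^2/2\to0$. By Corollary 1(a), (1.1) fails.

EXAMPLE 2 (*the value $\theta=2$ cannot be allowed in* (b)). Put $z_k=\log\log(k+2)$, $j_1=3$ and $j_{k+1}=\lfloor2j_k+2\log j_k-z_k\rfloor$. Then $2j_k\le j_{k+1}\le3j_k$. Choose $Q'$ positive, bounded, right continuous and strictly decreasing, with $Q'(j_k)\le\frac12Q'(j_k-)$. Make it so nearly constant on $[j_k,j_{k+1})$ that $D(j_k,j_{k+1})\le\exp(-j_{2k+1})$.

For $j_k\le u<j_{k+1}$, the jump at $j_{k+1}$ gives $D(u,2u+2\log u)\ge z_k/2\to\infty$. Now let $n=\lceil\exp(j_{2i+1})\rceil$ and $i\le k\le2i$. Taking $u=j_k$ in the definition of $\tau_n$ gives

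$$
n^{1/2}e^{-j_{k+1}/2}\tau_n(j_{k+1})\le1+2e^{(z_k+1)/2}\le5\{\log(k+2)\}^{1/2}.
$$

Hence $\Sigma_n(1/50)\ge i(2i+2)^{-1/2}\to\infty$, and (1.1) fails.

## 6. The maximum likelihood estimator and asymptotic minimaxity

We use the MLE $\hat F_n$ in the form given by Marshall and Proschan (1965). Let $T_s=(n-s)(X_{(s+1)}-X_{(s)})$ for $1\le s<n$. Let $(\hat T_s)$ be the nonincreasing least squares fit to $(T_s)$, with equal weights. The failure rate $\hat h$ of $\hat F_n$ is $0$ below $X_{(1)}$ and $1/\hat T_s$ on $[X_{(s)},X_{(s+1)})$, and $\hat F_n=1$ from $X_{(n)}$ on.

For a continuous IFR distribution and $0<\delta<1$, put

$$
\psi_F(\delta)=\inf\{\log h(y)-\log h(x):\alpha_0<x<y<\alpha_1,\ F(y)-F(x)\ge\delta\}.
$$

An interval of probability $\delta$ contains two points of a fixed finite grid of quantiles. Hence $F$ is strictly IFR if and only if $\psi_F(\delta)>0$ for all $\delta$.

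By Rényi's representation, the variables $Z_s=(n-s)(E_{(s+1)}-E_{(s)})$ are independent standard exponentials. Put

$$
Y_l=\sum_{1\le s<l}(Z_s-1)\quad(1\le l\le n),\qquad \omega(m)=\max_{|s-l|\le m}|Y_s-Y_l|.
$$

**PROPOSITION 4.** *Let $F$ be continuous and IFR, and let $1\le m<n$ be an integer. Outside an event of probability at most $ne^{-m/6}$, the inequalities*

$$
\omega(m)\le m/2,\qquad \psi_F(m/(2n))>3\omega(m)/m
$$

*imply that $n\|\hat F_n-F_n\|\le1+3\omega(m)$.*

PROOF. See Appendix 4.

**THEOREM 4.** *Let the $n$th sample come from a continuous IFR distribution $F^{(n)}$. The following are equivalent.*

(a) *$n^{1/2}\psi_{F^{(n)}}(\delta)\to\infty$ for every $\delta\in(0,1)$.*

(b) *$n^{1/2}\|\hat F_n-F_n\|\to0$ in probability.*

(c) *$n^{1/2}\|\tilde F_n-F_n\|\to0$ in probability for some IFR-valued estimator $\tilde F_n$.*

*In particular, for a fixed continuous IFR distribution $F$,* (b) *holds if and only if $F$ is strictly IFR.*

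PROOF. Assume (a), and take $m=\lceil\delta n\rceil$. The law of $\omega(m)$ does not depend on $F^{(n)}$. By Donsker's theorem $\omega(m)=O_P(n^{1/2})$, so both inequalities of Proposition 4 hold with probability tending to one. The same theorem gives

$$
\lim_{\delta\to0}\limsup_nP\{\omega(m)>\varepsilon n^{1/2}\}=0\quad\text{for every }\varepsilon>0.
$$

This proves (b), which clearly implies (c).

Suppose that (a) fails. Along a subsequence there are $p_n<q_n$ with $q_n-p_n\ge\delta$, such that the log failure rate increases by $O(n^{-1/2})$ between the $p_n$ and $q_n$ quantiles. Along a further subsequence, the intervals $(p_n,q_n)$ contain a fixed nondegenerate compact subinterval of $(0,1)$. Lemma 2 then shows that (c) fails. □

For $c>0$, let $\mathscr F_c$ be the class of continuous IFR distributions with $\psi_F(\delta)\ge c\delta$ for all $\delta$. For smooth $h$, membership means that $h'/h^2\ge c(1-F)$. Each of the named laws following Theorem 3, including the gamma and logistic laws, belongs to some $\mathscr F_c$.

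**THEOREM 5.** (a) *For each $c>0$ and all $n\ge n_0(c)$,*

$$
\sup_{F\in\mathscr F_c}P_F\big\{\|\hat F_n-F_n\|>37c^{-1/3}(n^{-1}\log n)^{2/3}\big\}\le2n^{-2}.
$$

(b) *Let $(\gamma_n)$ be a bounded positive sequence with $n^{1/2}\gamma_n\to\infty$. Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Then*

$$
\lim_n\sup_{F\in\mathscr F_{\gamma_n}}E_F\,\ell(n^{1/2}\|\hat F_n-F\|)
=\lim_n\inf_{\tilde F_n}\sup_{F\in\mathscr F_{\gamma_n}}E_F\,\ell(n^{1/2}\|\tilde F_n-F\|)
=E\,\ell(\|B\|),
$$

*where the infimum is over all estimators and $\|B\|=\sup_{0\le p\le1}|B(p)|$.*

PROOF. (a) Take $m=\lceil9(n^2\log n/c^2)^{1/3}\rceil$. We have $Ee^{t(Z_s-1)}\le e^{t^2}$ for $|t|\le\frac12$. For large $n$, Chernoff's bound and a union bound over pairs therefore give

$$
P\{\omega(m)>4(m\log n)^{1/2}\}\le n^{-2}.
$$

Since $m^3>576\,n^2\log n/c^2$, we have $cm/(2n)>12(\log n/m)^{1/2}$. Proposition 4 now gives the result for large $n$.

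(b) Theorem 4 applies to every sequence $F^{(n)}\in\mathscr F_{\gamma_n}$, and $\|F_n-F\|$ is distribution free. So the first limit equals $E\ell(\|B\|)$.

For the lower bound we use the local asymptotic minimax theorem (Millar (1979); van der Vaart and Wellner (1996), Theorem 3.11.5) in the following form. Let $F_0$ be continuous, and let $\mathscr G$ be a linear space of bounded functions, dense in the mean-zero subspace of $L_2(0,1)$. Suppose that for each $g\in\mathscr G$, a given class contains the law $(1+n^{-1/2}g(F_0))\,dF_0$ for all large $n$. Then the lower limit of the minimax risk over that class is at least $E\ell(\|B\|)$.

Put $c=\sup\gamma_n$, and let $F_0$ correspond to $Q(u)=(1-e^{-2cu})/(2c)$. As a function of $p=F_0(x)$, its log failure rate has derivative at least $2c$. Let $\mathscr G$ consist of the smooth mean-zero functions with compact support in $(0,1)$, and put $\Gamma(p)=\int_0^pg$. The perturbed distribution function is $p+n^{-1/2}\Gamma(p)$, and the perturbation adds

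$$
\log\{1+n^{-1/2}g(p)\}-\log\{1-n^{-1/2}\Gamma(p)/(1-p)\}
$$

to the log failure rate. The derivative of this term is $O(n^{-1/2})$ uniformly in $p$. The perturbed law thus lies in $\mathscr F_c\subset\mathscr F_{\gamma_n}$ for large $n$. □

REMARK. The minimax result for the distribution function in Wang (1986, Theorem 5) concerns a fixed interval $[0,\lambda]$, and requires upper as well as lower bounds on the curvature of $H$. Theorem 5 concerns the whole line. It requires only a lower bound, which may tend to zero.

## 7. Summary

1. Away from the right endpoint, $C_n^*$ is $n^{1/2}$ equivalent to $H_n$ exactly when $F$ is strictly IFR.
2. On the whole line, $G_n^*$ is $n^{1/2}$ equivalent to $F_n$ exactly when $F$ is strictly IFR and either has a jump or satisfies (T). For continuous $F$ under the assumptions of Theorem 3, their distance is $O_P((n^{-1}\log n)^{2/3})$.
3. For continuous $F$, the MLE needs no tail condition. It attains the equivalence whenever an IFR estimator can, and it is asymptotically minimax over the classes of Theorem 5.
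4. We do not prove that an IFR-valued estimator is asymptotically minimax over the entire IFR family. By Theorem 4, such a result cannot be obtained from equivalence to $F_n$ alone.

## APPENDIX 1

**Proof of Proposition 2.** Fix $0<\varepsilon<\frac12$ and $A>0$. Put $\eta=\varepsilon n^{-1/2}$, $u^*=-\log(2\eta)$ and $J=\lfloor\log n\rfloor$. Take $n$ so large that $A+1\le u^*\le J-1$. Consider three events.

(i) There is a contact level $a_0\in[A,A+1]$, and $K_n-c_n\le\eta$ on $(0,a_0]$.

(ii) $|U_n(u)-e^{-u}|\le\eta/8$ for all $u\ge A$.

(iii) $-\xi_n(b)<\varepsilon\tau_n(\min(\lfloor b\rfloor,J))$ for all $b\ge2$.

By Proposition 1, the probability of (i) tends to one. By Donsker's theorem, the lower limit of the probability of (ii) tends to one as $A\to\infty$. By (2.3), event (iii) fails with probability at most

$$
\sum_{j=2}^{J-1}\exp\{-\tfrac12\varepsilon^2ne^{-j-1}\tau_n(j)^2\}+\exp\{-\varepsilon\tau_n(J)\},
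$$

which tends to zero by (T) and (4.1). It is therefore enough to show that the three events imply $\Delta_n\le4\eta$.

From (ii) and $\log x\le x-1$,

$$
-\xi_n(b)\le\eta e^b/8\qquad(b\ge A). \tag{A1.1}
$$

We claim that

$$
\phi(u)\le\eta e^u\qquad\text{for }a_0\le u\le\min(u^*,e_n). \tag{A1.2}
$$

At contact levels $\phi=-\xi_n$, so (A1.1) gives strict inequality there. If (A1.2) fails, it thus fails between two consecutive contact levels $a<b$ with $a\ge a_0$. Let $w\in(a,u^*)$ be supplied by Lemma 3.

If $b<w+2$, then $-\xi_n(b)\ge\eta e^w>\eta e^b/8$, contrary to (A1.1). If $b\ge w+2$, then $j=\min(\lfloor b\rfloor,J)$ satisfies $w+1\le j\le b$. Hence

$$
-\xi_n(b)\ge\eta e^w(j-w)+\tfrac12D(w,j)\ge\varepsilon\tau_n(j),
$$

contrary to (iii). This proves (A1.2).

We now bound the difference $e^{-c_n(u)}-U_n(u)$ in (2.2). For $u\le a_0$, it is at most $\eta$ by (i). For $a_0\le u\le\min(u^*,e_n)$, (A1.2) gives

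$$
e^{-c_n(u)}\le e^{-u}(1+2\eta e^u)=e^{-u}+2\eta,
$$

so the difference is at most $3\eta$ by (ii). For $u^*<u\le e_n$, monotonicity gives $e^{-c_n(u)}\le e^{-u^*}+2\eta=4\eta$. □

## APPENDIX 2

**Proof of Proposition 3.** Suppose that (T) fails. Then there are $\varepsilon>0$ and $c_0>0$ with $\Sigma_n(\varepsilon)\ge4c_0$ for infinitely many $n$. We consider only such $n$, taken sufficiently large.

*Choice of constants.* Choose $R$ with $\sum_{k\ge0}\exp(-\varepsilon R^2e^k)\le c_0$, and put

$$
\gamma=\varepsilon e^{-4R}/8,\qquad
q=\inf_{\nu\ge\gamma/3}P\{\mathrm{Poisson}(\nu)\ge\nu\},\qquad
p=q(1-e^{-q^2c_0}).
$$

The probability defining $q$ is bounded below on bounded sets of $\nu$ and tends to $\frac12$, so $q>0$ and $p>0$. Choose $A>0$ with $400e^{-A}/\gamma\le p/2$. Finally, choose an integer $j_0>\max(16,A)$ with $D(A,j_0)>2R$ and $\sum_{j\ge j_0}e^{-\varepsilon j}\le c_0$.

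*The relevant levels.* Write $\Lambda_j^2=ne^{-j}\tau_n(j)^2$. Each of the following three groups of terms contributes at most $c_0$ to $\Sigma_n(\varepsilon)$: those with $j<j_0$, those with $\tau_n(j)>R$, and those with $j\ge j_0$ and $\Lambda_j^2>j$. The set $\mathcal J$ of the remaining indices therefore satisfies

$$
\sum_{j\in\mathcal J}\exp(-\varepsilon\Lambda_j^2)\ge c_0. \tag{A2.1}
$$

For $j\in\mathcal J$ choose $w_j\in(0,j-1]$ such that

$$
t_j:=D(w_j,j)+n^{-1/2}(j-w_j)e^{w_j}\le2\tau_n(j)\le2R.
$$

Since $D(A,j)>2R$, we have $w_j>A$. Also $(j-w_j)e^{w_j}\le2j^{1/2}e^{j/2}<(j/2)e^{j/2}$. As $(j-u)e^u$ increases on $u\le j-1$, this gives $w_j<j/2$. In particular $n^{-1/2}e^{w_j}\le1$.

*A dip occurs.* Let $N$ be Poisson with mean $\gamma n$, independent of the sequence $(E_i)$. Put

$$
N(u)=\#\{i\le N:E_i\ge u\},\qquad V(u)=N(u)/(\gamma n),\qquad \mu_j=\gamma ne^{-j}.
$$

The counts $N_j=N(j)-N(j+1)$ are independent Poisson variables with means $\nu_j=(1-e^{-1})\mu_j$. For $j\in\mathcal J$ we have $\nu_j\ge\mu_j/2\ge\gamma/2$.

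Let $s_j=\mu_j(e^{t_j}-1)$. Then $s_j\le2e^{2R}\mu_j\tau_n(j)$, and so

$$
s_j^2/\nu_j\le8e^{4R}\gamma\Lambda_j^2=\varepsilon\Lambda_j^2.
$$

The likelihood ratio of $\mathrm{Poisson}(\nu+s)$ to $\mathrm{Poisson}(\nu)$ has second moment $\exp(s^2/\nu)$ under the latter law. By the Cauchy–Schwarz inequality,

$$
P\{N_j\ge\nu_j+s_j\}\ge q^2\exp(-s_j^2/\nu_j)\ge q^2\exp(-\varepsilon\Lambda_j^2).
$$

By independence and (A2.1), at least one of these events occurs with probability at least $1-e^{-q^2c_0}$. Let $I$ be the least $j\in\mathcal J$ for which it does. The event $\{I=j\}$ is independent of $N(j+1)$, and $N(j+1)$ is at least its mean $\mu_j/e$ with probability at least $q$. When both occur, $N(j)\ge\mu_j+s_j=\mu_je^{t_j}$. Hence, with probability at least $p$,

$$
V(j)\ge e^{-j+t_j}\quad\text{for some }j\in\mathcal J. \tag{A2.2}
$$

Kolmogorov's inequality for the Poisson process shows that, with probability at least $1-400e^{-A}/\gamma$,

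$$
\sup_{u\ge A}|V(u)-e^{-u}|\le n^{-1/2}/20. \tag{A2.3}
$$

Thus (A2.2) and (A2.3) hold together with probability at least $p/2$.

*The dip moves the estimator.* On that event take $j$ as in (A2.2), and write $w=w_j$ and $\beta=n^{-1/2}e^w\le1$. Since $V(j)>0$, we have $j\le e_N$. The function $g=c_N-\log(N/(\gamma n))$ satisfies $g\le-\log V$ on $(0,e_N]$. It is a convex function of

$$
r(v)=\{Q(v)-Q(w)\}/Q'(w)=v-w-D(w,v).
$$

By (A2.3) and (A2.2), respectively,

$$
g(w)\le w+\beta/10,\qquad g(j)\le j-t_j=w+r(j)-\beta(j-w).
$$

Let $\theta=r(w+1)/r(j)$. Concavity of $Q$ gives $1/(j-w)\le\theta\le1$ and $r(w+1)\le1$. Therefore

$$
g(w+1)\le(1-\theta)g(w)+\theta g(j)\le w+1-0.9\beta.
$$

Using (A2.3) once more,

$$
\frac N{\gamma n}\Delta_N\ge e^{-g(w+1)}-V(w+1)\ge\Big(\frac{0.9}{e}-\frac1{20}\Big)n^{-1/2}>\tfrac14n^{-1/2}.
$$

Since $N/(\gamma n)\to1$ in probability, $N^{1/2}\Delta_N$ does not tend to zero in probability. But $N$ is independent of $(E_i)$ and tends to infinity in probability, so this contradicts (1.1). □

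## APPENDIX 3

**Proof of Theorem 3.** We confine the chords of the GCM to short intervals, an idea used on compact sets by Durot and Tocquet (2003) and Durot and Lopuhaä (2014). Here the length of the interval must depend on the level. Write $L=\log n$. The constants $b_1,b_2,\dots$ are positive and do not depend on $n$.

With $d=|v-w|$, (2.1) and (5.1) give

$$
D(w,v)\ge\tfrac18\,d\min\{1,\ d\,\kappa(\max(v,w))\}.
$$

Also $\kappa(u)\ge b_1(1+u)^{-2}$. Using the convexity of $D(w,\cdot)$ for $d>1$, we obtain

$$
D(w,v)\ge b_2(1+w)^{-2}\min(d,1)^2,\qquad D(\tfrac23L+1,\tfrac34L)\to\infty. \tag{A3.1}
$$

Next, with probability tending to one,

$$
|\xi_n(v)-\xi_n(u)|\le b_3\big\{(e^v(v-u)L/n)^{1/2}+e^vL/n\big\} \tag{A3.2}
$$

for all $0\le u<v\le\frac34L$ with $v-u\le1$.

To see this, first let $u<v\le\frac34L+1$ be multiples of $1/n$ with $v-u\le2$. By Chernoff's bound, with probability tending to one all the counts $k=nU_n(u)$ lie between $ne^{-u}/2$ and $2ne^{-u}$. Given $k$, the count $nU_n(v)$ is binomial with mean $ke^{u-v}$ and variance at most $k(v-u)$. By Bernstein's inequality it lies within $b_4\{(k(v-u)L)^{1/2}+L\}$ of its mean, except with probability $2n^{-3}$. There are $O(n^2L)$ pairs. Dividing by the mean and taking logarithms gives (A3.2) on the grid. Monotonicity of $K_n$ extends it to all $u,v$, with a larger constant.

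Summing (A3.2) over unit intervals gives $\sup_{u\le3L/4}|\xi_n(u)|\le n^{-1/9}$ for large $n$. In particular $e_n\ge\frac34L$.

For a constant $M\ge1$ put

$$
\delta_n(w)=M(1+w)^{4/3}(e^wL/n)^{1/3},\qquad 0<w\le\tfrac23L+1.
$$

This tends to zero uniformly, and is at least $e^wL/n$ for large $n$. We check that $D(w,v)>\xi_n(w)-\xi_n(v)$ whenever $d=|v-w|\ge\delta_n(w)$.

- If $d\le1$, (A3.2) bounds the right side by $b_5(e^wdL/n)^{1/2}\le b_5M^{-3/2}(1+w)^{-2}d^2$. By (A3.1), a large fixed $M$ suffices.
- If $d>1$ and $v\le\frac34L$, the left side is at least $b_2(1+w)^{-2}$, and the right side is at most $2n^{-1/9}$.
- If $v>\frac34L$, the left side is at least $D(\frac23L+1,\frac34L)\to\infty$. The right side is bounded above in probability, uniformly in $v$ and $w$, by (2.3).

By Lemma 1(a), with probability tending to one, every such $w$ is within $\delta_n(w)$ of a contact level.

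For $u\le\frac23L$, apply this to $w=u\pm2\delta_n(u)$, noting that $\delta_n(w)\le2\delta_n(u)$ for large $n$. If $u\le2\delta_n(u)$, use instead on the left a contact level in $(0,u]$. We find a contact level on each side of $u$ within distance $4\delta_n(u)$. Lemma 1(b) and (A3.2) yield

$$
K_n(u)-c_n(u)\le b_6(1+u)^{2/3}(e^uL/n)^{2/3}.
$$

In particular $c_n(u)=u+o(1)$ uniformly for $u\le\frac23L$. On this range,

$$
e^{-c_n(u)}-U_n(u)\le2e^{-u}\{K_n(u)-c_n(u)\}\le2b_6(1+u)^{2/3}e^{-u/3}(L/n)^{2/3},
$$

and $(1+u)^{2/3}e^{-u/3}$ is bounded. For larger $u$, monotonicity gives $e^{-c_n(u)}\le2n^{-2/3}$. The theorem follows from (2.2). □

## APPENDIX 4

**Proof of Proposition 4.** The fit $(\hat T_s)$ is constant on blocks $\{i,\dots,k-1\}$, where it equals the block average of the $T_s$. An initial segment of a block has average at most the block average, and a final segment has average at least the block average (Barlow, Bartholomew, Bremner and Brunk (1972)).

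As usual in total time on test comparisons, write $T_s=\rho_sZ_s$, where $\rho_s$ is the average of $Q'$ over $[E_{(s)},E_{(s+1)}]$. Then

$$
Q'(E_{(s+1)})\le\rho_s\le Q'(E_{(s)}),
$$

and so $\rho_s$ is nonincreasing in $s$.

*The blocks are short.* Each difference $F(X_{(l+m)})-F(X_{(l)})$ has the law of the $m$th uniform order statistic. By Chernoff's bound it is less than $m/(2n)$ with probability at most $(e/4)^{m/2}\le e^{-m/6}$. We discard the union of these events over $l$.

Suppose that a block has $k-i\ge3m$. Comparing its first $m$ terms with its last $m$ terms gives

$$
Q'(E_{(i+m)})\{m-\omega(m)\}\le Q'(E_{(i+2m)})\{m+\omega(m)\}.
$$

Since $\omega(m)\le m/2$, it follows that

$$
\psi_F(m/(2n))\le\log\frac{m+\omega(m)}{m-\omega(m)}\le\frac{3\omega(m)}m,
$$

contrary to hypothesis. Every block therefore has $k-i<3m$.

*The residual is small.* Let $S_n=1-F_n$ and $\hat S=1-\hat F_n$. For $x<X_{(n)}$ put

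$$
R(x)=F_n(x)-\int_{-\infty}^x\hat h(y)S_n(y)\,dy.
$$

The integral increases by $(k-i)/n$ over the interval $[X_{(i)},X_{(k)})$ belonging to a block. Within that block put $t_l=\sum_{s=i}^{l-1}T_s\big/\sum_{s=i}^{k-1}T_s$. For $i\le l<k$ and $X_{(l)}\le x<X_{(l+1)}$,

$$
l+1-i-(k-i)t_{l+1}\le nR(x)\le l+1-i-(k-i)t_l.
$$

The left side is nonnegative by the property of initial segments. Since $\rho_s$ is nonincreasing,

$$
t_l\ge t:=\sum_{s=i}^{l-1}Z_s\Big/\sum_{s=i}^{k-1}Z_s.
$$

The definition of $Y$ gives the identity

$$
l-i-(k-i)t=t(Y_k-Y_l)+(1-t)(Y_i-Y_l).
$$

Hence

$$
0\le nR(x)\le1+\omega(3m)\le1+3\omega(m). \tag{A4.1}
$$

*The residual controls the estimator.* On $x<X_{(n)}$, the function $\hat S$ is continuous and positive, and $d(S_n/\hat S)=-dR/\hat S$. Integrating by parts, we obtain the Duhamel-type identity

$$
\hat S(x)-S_n(x)=R(x)-\hat S(x)\int_{-\infty}^xR\,d(1/\hat S).
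$$

The measure $\hat S(x)\,d(1/\hat S)$ on $(-\infty,x]$ is nonnegative, with mass $1-\hat S(x)\le1$. Both terms on the right thus lie in $[0,\sup R]$, and $|\hat S(x)-S_n(x)|\le\sup R$. For $x\ge X_{(n)}$, both survival functions vanish. The proposition now follows from (A4.1). □
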